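# Selective Coalition Training: Reaching the Hypercube Guarantee in Resilient Federated Learning With Any Regular Majority

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider $n$ agents with a shared memory, at most $F$ of which are adversarial. Kaheni et al. stated that, for $n\ge 4F+1$, selective trimmed average (SETA) converges in the smallest hypercube containing the minimizers of all sums of $n-2F$ regular convex losses. We show that SETA can miss this hypercube in dimension two. We then propose selective coalition training (SCOT), which converges to a point of it in every dimension $m$ and for every $n\ge 2F+1$, provided that the losses are convex and continuously differentiable and the sums have nonempty bounded sets of minimizers. If the sums are smooth and strongly convex with known constants, condition number $\kappa$, and minimizers of norm at most a known $D$, accuracy $\epsilon\le D$ takes $O(Q\sqrt\kappa\ln(2\kappa D/\epsilon))$ rounds, where $Q=\min\{m\binom{n-F}{F},\binom{n}{2F}\}$. When $\kappa\ge4$, $\epsilon/D$ is below a fixed inverse polynomial in $nm\kappa$, and $m\ge 2n+\sqrt\kappa\ln(D/\epsilon)$, SCOT is optimal up to an absolute constant among deterministic first-order protocols: in gradient evaluations per agent for every $n\ge2F+1$, and in rounds for $n\ge3F$.**

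***Index Terms*—Adversarial attacks, distributed optimization, oracle complexity, resilient federated learning (FL), set-pair inequalities.**

## I. Introduction

In federated learning (FL), agents fit a common model while keeping their data private. Some agents may train on corrupted data or send arbitrary messages, and one such agent is enough to defeat plain averaging [2]. Robust aggregation rules limit the damage when the datasets are statistically alike [2], [3]. When they are not, the optimum of the regular agents cannot be identified in general, and one asks for a region, determined by the regular losses alone, in which the model must end up.

For scalar models, such regions are given in [4], [5], and [6]. For vector models, Kaheni et al. [1, Th. 1] stated the following. If $n\ge4F+1$, then selective trimmed average (SETA) converges in the smallest hypercube $\mathcal H$ containing the minimizers of all sums of $n-2F$ regular losses. This guarantee needs no bound on data heterogeneity. However, no rate is provided, and Section VI shows that the statement fails in dimension two.

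Other results for vector models give different guarantees. Convergence to a ball around the optimum is proved in [7] for strongly convex local losses. Error bounds and fast rates under bounded gradient dissimilarity appear in [8], [9], and [10]. Exact solvability is characterized by $2F$-redundancy in [11]. The general algorithm of [12] bounds the distance to the optimum under approximate redundancy, but it collects the entire loss functions and minimizes over all subsets of $n-F$ and of $n-2F$ agents. We are not aware of a correct gradient-based guarantee of convergence to $\mathcal H$ for general vector losses, or of a lower bound on its cost.

If all $\binom n{2F}$ subset minimizers are available, a point of $\mathcal H$ can be extracted with classical ideas, such as Siegel's repeated median [13]. The difficulty is to determine how much of this training is needed. The closest technique to ours is the saddlepoint search of Bienstock et al. [14], in the form given in [15, Th. 8], which repeatedly queries the entry shared by an extreme row and an extreme column. On a matrix indexed by the possible sets of adversaries, it would train up to $2\binom nF-1$ subsets per coordinate. We use a query rule of the same kind, but credit each trained subset to every set of adversaries that it avoids. The skew Bollobás inequality [17], [18] then gives the bound $2\binom{n-F}F-1$. Thus, one coordinate costs less than twice the number of subsets of a *known* set of $n-F$ regular agents. Nonadaptive subset selection by covering designs is studied, for differential privacy, in [16].

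The contributions of this article are the following.

1) We propose selective coalition training (SCOT). For convex, continuously differentiable losses whose subset sums have nonempty bounded sets of minimizers, it converges to a point of a box $\mathcal H_0\subseteq\mathcal H$, in every dimension and for every $n\ge2F+1$. With known smoothness, strong convexity, and radius constants, we also bound its cost (Theorem 1).
2) We prove a lower bound for deterministic first-order protocols, for condition number at least four, high accuracy, and large dimension, as specified in (8). It matches the cost of SCOT up to an absolute constant, in gradients per agent for $n\ge2F+1$ and in rounds for $n\ge3F$ (Theorem 2 and Corollary 2).
3) We show that $\mathcal H$ cannot be shrunk when $F$ adversaries are present (Proposition 1), and that SETA can converge outside it (Proposition 2).

Section II collects preliminaries, and Section III formulates the problem. Section IV describes SCOT, which is analyzed in Section V and compared with SETA in Section VI. Section VII draws conclusions.

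### A. Notation

Vectors are bold, $w^z$ is component $z$ of $\mathbf w$, and $\mathbf e_z$ is the $z$th unit vector. We write $\|\cdot\|$ for the Euclidean or the spectral norm, and $\operatorname{dist}_\infty$ for distance in the maximum norm. The smallest product of closed intervals containing a finite set $\mathcal X$ is $\operatorname{box}\mathcal X$, called a hypercube in [1]. Table I lists the recurring symbols.

TABLE I. MAIN SYMBOLS

| Symbol | Meaning |
|---|---|
| $\mathcal V=\{1,\dots,n\}$, $\mathcal V_r$ | All agents, regular agents |
| $F$ | Bound on the number of adversaries, $1\le F<n/2$ |
| $m$ | Dimension of the model |
| $q$ | $n-2F$ |
| $K$, $M$ | $\binom{n-F}{F}$, $\binom{n}{2F}$ |
| $Q$ | $\min\{mK,M\}$ |

## II. Preliminaries

### A. Coalitions

A *coalition* is a set of $q$ agents, and a *suspect set* is a set of $F$ agents. A coalition *avoids* a suspect set if the two are disjoint. There are $M$ coalitions, and each suspect set is avoided by exactly $K$ of them. Any two suspect sets are avoided by a common coalition, since their union has at most $2F$ elements.

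### B. Ancillary Lemmas

*Lemma 1 (Skew Bollobás inequality [17], [18]):* Let $X_1,\dots,X_J$ be sets of size $a$ and $Y_1,\dots,Y_J$ be sets of size $b$. If $X_j\cap Y_j=\emptyset$ for all $j$, and $X_s\cap Y_j\ne\emptyset$ for all $s<j$, then $J\le\binom{a+b}{b}$.

*Lemma 2 (Accelerated gradient method [19], [20, Th. 3.18]):* Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $\mathbf w^*$, and let $\kappa=L/\mu$. Starting from $\mathbf x(0)=\mathbf y(1)=\mathbf 0$, set $\mathbf d(t)=\nabla f(\mathbf y(t))$ and

$$\mathbf x(t)=\mathbf y(t)-\frac{\mathbf d(t)}L,\qquad \mathbf y(t+1)=\mathbf x(t)+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big(\mathbf x(t)-\mathbf x(t-1)\big).\tag{1}$$

Then $f(\mathbf x(t))-f(\mathbf w^*)\le\frac{\mu+L}2\|\mathbf w^*\|^2e^{-t/\sqrt\kappa}$, and hence $\|\mathbf x(t)-\mathbf w^*\|\le\sqrt{\kappa+1}\,\|\mathbf w^*\|e^{-t/(2\sqrt\kappa)}$.

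## III. Resilient Federated Learning Problem

We use the shared memory architecture of [1]. In each synchronous round, every agent may write in its own area, and all agents read the same contents. Each regular agent $i$ holds a loss $f_i:\mathbb R^m\to\mathbb R$ and a state $\mathbf w_i(k)$ at round $k$. The other agents, at most $F$ in number, have full knowledge, may collude, and write arbitrary values. A missing or malformed vector is read as zero. Data poisoning is the special case in which they follow the protocol with false losses.

Let $\mathcal S$ be the set of coalitions contained in $\mathcal V_r$, and let $f_\Omega=\frac1q\sum_{i\in\Omega}f_i$.

*Assumption 1:* The regular losses are convex and continuously differentiable. For every $\Omega\in\mathcal S$, the set of minimizers of $f_\Omega$ is nonempty and bounded.

Let $\mathbf w^*_\Omega$ be the minimizer of $f_\Omega$ of least norm. This covers the case of unique minimizers, which the notation of [1, Th. 1] presupposes. Define

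$$\mathcal H=\operatorname{box}\{\mathbf w^*_\Omega:\Omega\in\mathcal S\},\qquad 
\mathcal H_0=\bigcap_{\substack{R\subseteq\mathcal V_r\\|R|=n-F}}\operatorname{box}\{\mathbf w^*_\Omega:\Omega\in\mathcal S,\ \Omega\subseteq R\}.\tag{2}$$

The set $\mathcal H$ is the hypercube of [1]. Our goal is to reach $\mathcal H_0\subseteq\mathcal H$.

*Remark 1:* The two sets coincide when there are exactly $F$ adversaries. Otherwise, $\mathcal H_0$ can be much smaller. For example, if all agents are regular and $f_i(\mathbf w)=\|\mathbf w-\mathbf a_i\|^2$, then $\mathcal H_0$ is a single point, the coordinatewise trimmed average of the $\mathbf a_i$.

The next assumption is used only for the cost bounds.

*Assumption 2:* Constants $0<\mu\le L$ and $D>0$ are known such that, for every $\Omega\in\mathcal S$, $f_\Omega$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $\|\mathbf w^*_\Omega\|\le D$. We write $\kappa=L/\mu$.

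## IV. Algorithm Design

### A. Training a Coalition

A *trainer* is a deterministic rule that uses one round per step. At step $t$ for a coalition $\Omega$, it selects a point $\mathbf y(t)$, and every regular member of $\Omega$ writes its gradient at that point. The trainer receives the average $\mathbf d(t)$ of the vectors written by the members of $\Omega$ and outputs a model $\mathbf x_\Omega(t)$. Since all its inputs are in the shared memory, every agent can run it.

We call a trainer *admissible* if $\mathbf x_\Omega(t)$ converges for every sequence of written vectors, and the limit is $\mathbf w^*_\Omega$ whenever $\Omega\in\mathcal S$. The first requirement prevents the adversaries from keeping the state in motion forever.

*Lemma 3:* Under Assumption 1, an admissible trainer exists. Under Assumptions 1 and 2, there is an admissible trainer such that

$$\|\mathbf x_\Omega(t)-\mathbf w^*_\Omega\|\le\eta(t):=\sqrt{\kappa+1}\,De^{-t/(2\sqrt\kappa)}\qquad\forall\,\Omega\in\mathcal S,\ t\ge0.\tag{3}$$

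*Proof:* For the first claim, fix a dense sequence $\mathbf y(1),\mathbf y(2),\dots$ in $\mathbb R^m$ and consider the nested closed convex sets

$$\mathcal C(t)=\{\mathbf w:\langle\mathbf d(s),\mathbf w-\mathbf y(s)\rangle\le0\ \ \forall s\le t\}.$$

Output the point of least norm in $\mathcal C(t)$ if this set is nonempty and bounded, and $\mathbf 0$ otherwise. If the sets are always unbounded or eventually empty, the output is eventually $\mathbf 0$. Otherwise, they are eventually nonempty and compact, and so is $\mathcal C=\bigcap_t\mathcal C(t)$. The outputs then have norm at most $\min_{\mathbf w\in\mathcal C}\|\mathbf w\|$, and their cluster points lie in $\mathcal C$. Hence, they converge to the point of least norm in $\mathcal C$.

Let $\Omega\in\mathcal S$. By convexity, every minimizer of $f_\Omega$ is in $\mathcal C$. If $\mathbf w$ is not a minimizer, the mean value theorem gives a point $\mathbf y$ strictly between $\mathbf w_\Omega^*$ and $\mathbf w$ with $\langle\nabla f_\Omega(\mathbf y),\mathbf w-\mathbf y\rangle>0$. By continuity, the same holds at some $\mathbf y(s)$. Thus, $\mathcal C$ is the set of minimizers. If all $\mathcal C(t)$ were unbounded, each would meet a fixed sphere centered at $\mathbf w^*_\Omega$ with radius larger than the diameter of $\mathcal C$. By compactness, so would $\mathcal C$, which is impossible. The limit is therefore $\mathbf w^*_\Omega$.

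For the second claim, run (1), but keep the previous output forever as soon as $\|\mathbf x(t)-\mathbf x(t-1)\|>2\eta(t-1)$. The increments of the output are summable, so it converges. By Lemma 2, the test is never triggered for $\Omega\in\mathcal S$, and (3) holds. ■

### B. Selective Coalition Training Algorithm

SCOT maintains a family $\mathcal T$ of coalitions, each trained for $t$ steps. For a coordinate $z$ and a suspect set $A$, let

$$\mathrm{lo}^z(A)=\min_{\Omega\in\mathcal T,\ \Omega\cap A=\emptyset}x^z_\Omega(t),\qquad \mathrm{hi}^z(A)=\max_{\Omega\in\mathcal T,\ \Omega\cap A=\emptyset}x^z_\Omega(t),\tag{4}$$

with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. If $A$ contains all adversaries, any number between these two values lies between components of models trained by regular agents alone. Set

$$\alpha^z=\max_A\mathrm{lo}^z(A),\qquad\beta^z=\min_A\mathrm{hi}^z(A).\tag{5}$$

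When $\alpha^z\le\beta^z$, the interval $[\alpha^z,\beta^z]$ is safe for every suspect set. Otherwise, SCOT trains a coalition that avoids the two suspect sets attaining (5). In Algorithm 1, (4) and (5) always refer to the current $\mathcal T$, and all choices are resolved lexicographically.

**Algorithm 1** Selective Coalition Training (SCOT) Protocol

**Require:** $F$, a trainer, and an integer $T\ge1$.

Each regular agent $i$ sets $\mathcal T=\emptyset$ and $\mathbf w_i=\mathbf 0$, and runs the following *stage* for $t=T,T+1,\dots$

- *Phase 1: Model refinement.* Advance the trainer of each $\Omega\in\mathcal T$ by one step.
- *Phase 2: Coalition selection.* For $z=1,\dots,m$, repeat while $\alpha^z>\beta^z$:
  1. choose suspect sets $A$ and $B$ with $\mathrm{hi}^z(A)=\beta^z$ and $\mathrm{lo}^z(B)=\alpha^z$;
  2. choose a coalition $\Omega$ avoiding both $A$ and $B$;
  3. train $\Omega$ for $t$ steps and add it to $\mathcal T$.
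- *Phase 3: State update.* Set $w_i^z=(\alpha^z+\beta^z)/2$ for every $z$.

As in SETA, each agent writes at most one vector of $\mathbb R^m$ per round, and no trusted server is needed.

## V. Mathematical Analysis

We first bound the work done in Phase 2. We then prove convergence, and finally show that neither the region nor the cost can be substantially improved.

### A. Termination and Consensus

*Lemma 4:* Whatever the adversaries write, the loop for one coordinate in one stage adds at most $2K-1$ coalitions, none of which was already in $\mathcal T$. Each agent belongs to at most $4(q/n)K$ of them.

*Proof:* If the chosen $\Omega$ were already in $\mathcal T$, then $\alpha^z=\mathrm{lo}^z(B)\le x^z_\Omega(t)\le\mathrm{hi}^z(A)=\beta^z$, contrary to the loop condition. Hence, the loop is finite.

Suppose that it has $J\ge1$ iterations. Let $A_j,B_j,\Omega_j$ be the choices in iteration $j$, and let $\alpha_j,\beta_j$ be the values of (5) at its start. During Phase 2, existing models do not change, so adding a coalition cannot increase $\alpha^z$ or decrease $\beta^z$. Consequently, a single real number $\tau$ satisfies

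$$\beta_1\le\dots\le\beta_J<\tau<\alpha_J\le\dots\le\alpha_1.\tag{6}$$

Let $I^+=\{j:x^z_{\Omega_j}(t)\ge\tau\}$ and $I^-=\{1,\dots,J\}\setminus I^+$.

If $s\in I^+$ and $s<j$, then $\Omega_s\cap A_j\neq\emptyset$, for otherwise $\beta_j\ge x^z_{\Omega_s}(t)\ge\tau$. Also, $\Omega_j\cap A_j=\emptyset$. Lemma 1 therefore applies to the pairs $(\Omega_j,A_j)$, $j\in I^+\cup\{J\}$, and gives

$$|I^+\cup\{J\}|\le\binom{q+F}{F}=K.$$

Similarly, if $s\in I^-$ and $s<j$, then $\Omega_s\cap B_j\ne\emptyset$, for otherwise $\alpha_j<\tau$. Hence, $|I^-\cup\{J\}|\le K$. Adding the two bounds gives $J+1\le2K$.

Now fix an agent $i$ and keep only the indices $j$ with $i\in\Omega_j$. For these, $i\notin A_j\cup B_j$, so the intersections above remain nonempty when $i$ is deleted from the coalitions. By Lemma 1, each of $I^+$ and $I^-$ contains at most

$$\binom{q-1+F}{F}=\frac q{n-F}K\le\frac{2q}nK$$

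such indices. ■

*Lemma 5:* All regular agents hold the same state $\mathbf w$ in every round. At the end of stage $t$, for every $R\subseteq\mathcal V$ with $|R|=n-F$,

$$\mathbf w\in\operatorname{box}\{\mathbf x_\Omega(t):\Omega\in\mathcal T,\ \Omega\subseteq R\}.\tag{7}$$

*Proof:* Every regular agent computes its state by the same deterministic function of the memory history. The loop for $z$ ends with $\alpha^z\le\beta^z$, and later additions in the same stage preserve this inequality. It forces every suspect set to be avoided by some member of $\mathcal T$, so all values in (4) are finite. With $A=\mathcal V\setminus R$, we obtain $\mathrm{lo}^z(A)\le\alpha^z\le w^z\le\beta^z\le\mathrm{hi}^z(A)$. ■

### B. Resiliency Analysis

*Theorem 1:* Let $n\ge2F+1$, let at most $F$ agents be adversarial, and let Assumption 1 hold.

1) With any admissible trainer and any $T\ge1$, the common state of the regular agents running SCOT converges to a point of $\mathcal H_0\subseteq\mathcal H$.
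2) Suppose also that Assumption 2 holds, and let $0<\epsilon\le D$. Use the trainer satisfying (3), with
$$T=T_\epsilon:=\left\lceil\sqrt\kappa\,\ln\frac{(\kappa+1)D^2}{\epsilon^2}\right\rceil.$$
Then the first stage lasts at most $2QT_\epsilon$ rounds, during which each regular agent evaluates at most $4(q/n)QT_\epsilon$ gradients. From its end onward, $\operatorname{dist}_\infty(\mathbf w_i(k),\mathcal H_0)\le\epsilon$ for all $i\in\mathcal V_r$.

*Proof:* By Lemma 4, every stage ends. The family $\mathcal T$ only grows, so it is constant from some stage on. Each of its models converges, because the trainer is admissible and is never restarted. The state is a continuous function of these finitely many models, and thus converges to some $\overline{\mathbf w}$.

Let $R\subseteq\mathcal V_r$ have size $n-F$. Every coalition in (7) belongs to $\mathcal S$, so its model tends to $\mathbf w^*_\Omega$. Passing to the limit gives $\overline{\mathbf w}\in\operatorname{box}\{\mathbf w^*_\Omega:\Omega\subseteq R\}$. Since $R$ is arbitrary, $\overline{\mathbf w}\in\mathcal H_0$.

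For 2), Lemma 4 shows that the first stage trains at most $\min\{2mK,M\}\le2Q$ coalitions, each for $T_\epsilon$ rounds. An agent belongs to exactly $(q/n)M$ coalitions in total, so it belongs to at most $(q/n)\min\{4mK,M\}\le4(q/n)Q$ trained ones. Finally, $\eta(t)\le\epsilon$ for $t\ge T_\epsilon$. By (3) and (7), after every stage,

$$\max_R\min_{\Omega\subseteq R}(\mathbf w^*_\Omega)^z-\epsilon\ \le\ w^z\ \le\ \min_R\max_{\Omega\subseteq R}(\mathbf w^*_\Omega)^z+\epsilon,$$

where $R$ ranges as in (2). The max–min and the min–max are the endpoints of side $z$ of $\mathcal H_0$, which is nonempty by 1). ■

*Remark 2:* Lemmas 4 and 5 use no property of the losses. Even for nonconvex losses and an arbitrary deterministic trainer, the state after each stage lies in the box of the models trained by regular coalitions.

Theorem 1 also recovers exact resilience under the $2F$-redundancy of [11].

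*Corollary 1:* In the setting of Theorem 1, part 1), suppose that all $f_\Omega$, $\Omega\in\mathcal S$, have the same set of minimizers. Then SCOT converges to a minimizer of $\sum_{i\in\mathcal V_r}f_i$.

*Proof:* All $\mathbf w^*_\Omega$ coincide, so $\mathcal H$ is a single point. It minimizes $\sum_{\Omega\in\mathcal S}f_\Omega$, which is a positive multiple of $\sum_{i\in\mathcal V_r}f_i$. ■

The condition $n\ge2F+1$ cannot be relaxed: without it, no nonempty coalition exists, and approximate resilience is impossible in general [12, Lemma 1]. A standard indistinguishability argument shows that the region cannot be reduced either.

*Proposition 1:* Consider a deterministic protocol ensuring $\operatorname{dist}_\infty(\mathbf w_i(k),\mathcal H)\to0$ for all regular agents whenever Assumption 1 holds. Fix $n-F$ regular agents satisfying Assumption 1, a coalition $\Omega\in\mathcal S$, and $\delta>0$. Some data poisoning attack yields $\limsup_k\|\mathbf w_i(k)-\mathbf w^*_\Omega\|_\infty\le\delta$ for all $i\in\Omega$. Hence, on these losses, the protocol guarantees no closed box strictly contained in $\mathcal H$.

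*Proof:* Let the $F$ adversaries follow the protocol with the loss $\lambda\|\mathbf w-\mathbf w^*_\Omega\|^2$, where $\lambda>0$. The same execution arises if these $F$ agents and the members of $\Omega$ are the regular ones. In that scenario, every regular coalition other than $\Omega$ has a $2\lambda$-strongly convex sum of losses. Its gradient at $\mathbf w^*_\Omega$ has norm at most $g=\sum_{i\in\Omega}\|\nabla f_i(\mathbf w^*_\Omega)\|$, so its minimizer is within $g/(2\lambda)$ of $\mathbf w^*_\Omega$. Thus, Assumption 1 holds in that scenario, and its hypercube lies within $g/(2\lambda)$ of $\mathbf w^*_\Omega$ in the maximum norm. Take $\lambda$ large. ■

### C. Optimality of the Cost

*Definition 1:* In a *first-order protocol*, each regular agent may evaluate its loss and gradient at one point per round, and may write messages of any length. Its query points, messages, and states are deterministic functions of its index, its past evaluations, and the memory history. They may depend on $n,F,m,\mu,L,D,\epsilon$. The protocol is *$\epsilon$-accurate* if it stops after a fixed number of rounds with $\operatorname{dist}_\infty(\mathbf w_i,\mathcal H)\le\epsilon$ for all $i\in\mathcal V_r$, whenever Assumptions 1 and 2 hold.

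The first stage of SCOT in Theorem 1, part 2), is such a protocol. To prove a lower bound, we hide a separate optimization problem near the minimizer of each of many coalitions. The construction adapts Nesterov's chain function [19] and the resisting oracle of Nemirovski and Yudin [21].

Fix a $C^2$ function $\omega:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. There is an absolute constant $C_0\ge1$ such that, in every dimension, $\chi(\mathbf w)=\omega(\|\mathbf w-\mathbf a\|/\rho)$ satisfies $\|\nabla\chi\|\le C_0/\rho$ and $\|\nabla^2\chi\|\le C_0/\rho^2$. We write $\Lambda=\sqrt\kappa\ln(D/\epsilon)$ and assume

$$\kappa\ge4,\qquad 0<\epsilon\le\frac{D}{(3C_0nm\kappa)^4},\qquad m\ge2n+\Lambda.\tag{8}$$

Rescaling the variables and the losses, we take $D=2$, $\mu=1$, and $L=\kappa$. Set

$$N=\lfloor\Lambda/24\rfloor,\quad p=\lceil m/2\rceil,\quad\gamma=\frac\kappa{16},\quad\rho=\frac1{2n},\quad r=\frac1{2C_0n^2\kappa\sqrt m}.$$

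By (8), $\Lambda\ge24$, so $N\ge1$ and $N\ge\Lambda/48$. The coordinates after the first $p+n$ are called *hidden*. By (8), there are at least $3N$ of them. A vector is hidden if it is supported on these coordinates.

*Lemma 6:* There are suspect sets $A_1,\dots,A_p$ such that the family $\mathcal U$ of coalitions avoiding at least one of them has $|\mathcal U|\ge Q/4$, and agent $1$ belongs to at least $(q/n)|\mathcal U|$ members of $\mathcal U$.

*Proof:* Draw the sets independently and uniformly. By symmetry, a given coalition avoids each with probability $K/M$. Hence,

$$\mathbb E|\mathcal U|\ge M(1-e^{-pK/M})\ge(1-e^{-1})\min\{M,pK\}\ge Q/4.$$

Fix an outcome with $|\mathcal U|\ge Q/4$. Some agent lies in at least a fraction $q/n$ of the members of $\mathcal U$. Exchange it with agent $1$ in all the sets $A_z$. ■

For $\Omega\in\mathcal U$, fix an index $z(\Omega)$ such that $\Omega$ avoids $A_{z(\Omega)}$. For every agent and every coalition, define

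$$\mathbf a_i=\mathbf e_{p+i}+\frac1{\sqrt m}\sum_{z:\,i\in A_z}\mathbf e_z,\qquad\mathbf a_\Omega=\frac1q\sum_{i\in\Omega}\mathbf a_i.$$

Then $\|\mathbf a_\Omega\|\le\sqrt2$, and distinct points $\mathbf a_\Omega$ are at least $\sqrt2/q>2\rho$ apart. The closed balls $\mathcal B_\Omega$ of radius $\rho$ around them are therefore disjoint. Let $\chi_\Omega(\mathbf w)=\omega(\|\mathbf w-\mathbf a_\Omega\|/\rho)$.

Each $\Omega\in\mathcal U$ receives its own orthonormal vectors $\mathbf v_1,\dots,\mathbf v_{2N}$, where $\mathbf v_{2N}=\mathbf e_{z(\Omega)}$ and the others are hidden. Put $\xi_j=\langle\mathbf v_j,\mathbf w-\mathbf a_\Omega\rangle$ for $1\le j\le2N$, with the constants $\xi_0=r$ and $\xi_{2N+1}=0$. Fix an even $C^2$ function $h$ with $h(s)=s^2/2$ for $|s|\le r$, $0\le h''\le1$, and $|h'|\le2r$. The *linked* chain of $\Omega$ is

$$\psi_\Omega(\mathbf w)=\gamma\sum_{j=0}^{2N}h(\xi_j-\xi_{j+1}).\tag{9}$$

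The *cut* chain is obtained by replacing $h(\xi_N-\xi_{N+1})$ with $h(\xi_N)+h(\xi_{N+1})$. Given a linked or cut chain for each $\Omega\in\mathcal U$, define

$$f_i(\mathbf w)=\|\mathbf w-\mathbf a_i\|^2+q\sum_{\Omega\in\mathcal U:\ \min\Omega=i}\chi_\Omega(\mathbf w)\psi_\Omega(\mathbf w),\qquad i\in\mathcal V.\tag{10}$$

*Lemma 7:* The losses (10) satisfy Assumptions 1 and 2 for every choice of $\mathcal V_r$. There is a number $\sigma\in(2\epsilon,1/(q\sqrt m)]$ such that, for every coalition $\Omega$ and every $z\le p$,

$$(\mathbf w^*_\Omega)^z=\begin{cases}\sigma,&\text{if }\Omega\in\mathcal U\text{ is linked and }z=z(\Omega),\\ |\Omega\cap A_z|/(q\sqrt m),&\text{otherwise.}\end{cases}\tag{11}$$

*Proof:* In either chain, each variable $\xi_j$ occurs in two terms, and each term involves at most two variables. Thus,

$$0\preceq\nabla^2\psi_\Omega\preceq4\gamma I=\frac\kappa4I,\qquad\|\nabla\psi_\Omega\|\le4\gamma r\sqrt{2N}\le G:=\frac{\kappa r\sqrt m}4.$$

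Since $\psi_\Omega(\mathbf a_\Omega)=\gamma r^2/2\le G\rho$, we have $|\psi_\Omega|\le2G\rho$ on $\mathcal B_\Omega$. The product rule gives

$$\|\nabla^2(\chi_\Omega\psi_\Omega)-\chi_\Omega\nabla^2\psi_\Omega\|\le2\frac{C_0}\rho G+\frac{C_0}{\rho^2}2G\rho=\frac1n.$$

As the balls are disjoint, $\nabla^2f_i\succeq(2-q/n)I\succeq I$ for every agent, and $I\preceq\nabla^2f_\Omega\preceq(3+\kappa/4)I\preceq\kappa I$ for every coalition. It therefore suffices to exhibit a stationary point of each $f_\Omega$.

If $\Omega\notin\mathcal U$, then $f_\Omega$ equals $\|\mathbf w-\mathbf a_\Omega\|^2$ plus a constant on $\mathcal B_\Omega$, so $\mathbf w^*_\Omega=\mathbf a_\Omega$. If $\Omega\in\mathcal U$, then within distance $\rho/2$ of $\mathbf a_\Omega$, it equals $\|\mathbf w-\mathbf a_\Omega\|^2+\psi_\Omega$ plus a constant. Consider $\mathbf w=\mathbf a_\Omega+\sum_{j=1}^{2N}\xi_j\mathbf v_j$ with all $\xi_j\in[0,r]$. Such a point is within $r\sqrt m<\rho/2$ of $\mathbf a_\Omega$, and all arguments of $h$ lie in $[-r,r]$. For the linked chain, it is stationary if

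$$2\xi_j+\gamma(2\xi_j-\xi_{j-1}-\xi_{j+1})=0,\qquad1\le j\le2N.$$

With $\theta>0$ defined by $\cosh\theta=1+1/\gamma$, a solution in $[0,r]^{2N}$ is

$$\xi_j=r\,\frac{\sinh((2N+1-j)\theta)}{\sinh((2N+1)\theta)}.$$

For the cut chain, the two halves decouple. The solution is $\xi_j=r\sinh((N+1-j)\theta)/\sinh((N+1)\theta)$ for $j\le N$, and $\xi_j=0$ for $j>N$.

In every case, $\|\mathbf w^*_\Omega\|\le\sqrt2+\rho\le2$. Since only $\mathbf v_{2N}$ is not hidden, (11) holds with $\sigma=r\sinh\theta/\sinh((2N+1)\theta)\le r\le1/(q\sqrt m)$.

Finally, $\cosh\theta\ge1+\theta^2/2$ gives $\theta\le6/\sqrt\kappa$, so $2N\theta\le\frac12\ln(D/\epsilon)$. Also,

$$\frac{\sinh((2N+1)\theta)}{\sinh\theta}=\sum_{j=-N}^Ne^{2j\theta}\le me^{2N\theta}.$$

Therefore, $\sigma\ge(r/m)\sqrt{\epsilon/D}$. By (8), $r/m>4\sqrt{\epsilon/D}$, and so $\sigma>4\epsilon/D=2\epsilon$. ■

*Theorem 2:* Let $n\ge2F+1$ and assume (8). Every $\epsilon$-accurate first-order protocol has an execution, on losses satisfying Assumptions 1 and 2, in which a regular agent makes at least

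$$\frac qn\cdot\frac{Q\Lambda}{192}$$

evaluations. If, in each round, the evaluating agents all use a common point, then the protocol needs at least $Q\Lambda/192$ rounds.

*Proof:* Let all $n$ agents follow the protocol on the losses (10), with every chain cut. A *visit* to $\Omega\in\mathcal U$ is an evaluation by agent $\min\Omega$ at a point of $\mathcal B_\Omega$. No other evaluation depends on the chain of $\Omega$.

We choose the vectors of each chain during the run. Initially, fix $\mathbf v_{2N}=\mathbf e_{z(\Omega)}$ and any hidden unit vector $\mathbf v_1$. At visit $s\le N-1$, before answering, choose hidden unit vectors $\mathbf v_{s+1}$ and $\mathbf v_{2N-s}$. Take them orthogonal to each other, to the earlier vectors of this chain, and to $\mathbf y-\mathbf a_\Omega$ for the points $\mathbf y$ of the first $s$ visits. When the protocol stops, choose any remaining vectors in the same way, using all visits to $\Omega$. Each choice is subject to fewer than $3N$ linear constraints, so it is possible.

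At visit $s\le N-1$, these choices ensure

$$\xi_{s+1}=\dots=\xi_{2N-s}=0.\tag{12}$$

Every term involving a vector not yet chosen thus has argument zero. Since $h(0)=h'(0)=0$, the answer is determined by the vectors already chosen. After visit $N-1$, all vectors of the chain are fixed. The run is therefore an execution of the protocol on a fixed instance of (10).

We claim that every $\Omega\in\mathcal U$ receives at least $N$ visits. Suppose that some $\Omega$ does not. By (12), $\xi_N=\xi_{N+1}=0$ at each of its visits. Linking the chain of $\Omega$ then changes no answer, and hence no message or state. Let $z=z(\Omega)$ and $B=\mathcal V\setminus(\Omega\cup A_z)$, so that $|B|=F$. Fix $i\in\Omega$. Its final state is the same in the following two scenarios, in both of which the adversaries follow the protocol.

1) All chains are cut, and the adversaries are the members of $A_z$. Every regular coalition avoids $A_z$. By (11), side $z$ of $\mathcal H$ is $\{0\}$, so $w_i^z\le\epsilon$.
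2) Only the chain of $\Omega$ is linked, and the adversaries are the members of $B$. Every regular coalition either equals $\Omega$ or meets $A_z$. By (11), side $z$ of $\mathcal H$ lies in $[\sigma,\infty)$, so $w_i^z\ge\sigma-\epsilon>\epsilon$.

This contradiction proves the claim.

Now regard all agents as regular. Agent $1$ makes all visits to the coalitions containing it. By Lemma 6, it makes at least $(q/n)|\mathcal U|N\ge(q/n)Q\Lambda/192$ evaluations. With a common query point, each round contains at most one visit, since the balls are disjoint. In that case, there are at least $|\mathcal U|N\ge Q\Lambda/192$ rounds. ■

*Corollary 2:* Assume (8). Among $\epsilon$-accurate first-order protocols, the least worst-case number of evaluations by a regular agent is $\Theta((q/n)Q\Lambda)$ for every $n\ge2F+1$. For $n\ge3F$, the least number of rounds is

$$\Theta\!\left(\min\left\{m\binom{n-F}F,\binom n{2F}\right\}\sqrt\kappa\,\ln\frac D\epsilon\right).\tag{13}$$

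For protocols with a common query point, (13) holds for every $n\ge2F+1$. All implied constants are absolute, and SCOT attains these bounds.

*Proof:* Under (8), $\kappa+1\le D/\epsilon$, so $T_\epsilon\le4\Lambda$. Combine Theorems 1 and 2, noting that an agent makes at most one evaluation per round, that $q/n\ge1/3$ for $n\ge3F$, and that SCOT uses a common query point. ■

*Remark 3:* For $n\ge3F$, we have $Q\ge K\ge2^F$. Under (8), a number of rounds exponential in $F$ is thus inherent in the hypercube guarantee for deterministic first-order protocols, even against data poisoning alone. Our bounds do not count local computation, and a direct evaluation of (5) scans all $\binom nF$ suspect sets.

## VI. Comparison With SETA

We first recall SETA [1, Algorithm 1] in an equivalent form. For each coordinate $z$, discard the $F$ highest and the $F$ lowest written states. Let $b^z(k)$ be the average of the remaining $q$ values, and let $\pi^z_k$ be the projection onto the interval they span. A regular agent performs

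$$\mathbf w_i(k+1)=\mathbf l_i(k)-c(k)\nabla f_i(\mathbf w_i(k)),\qquad l_i^z(k)=b^z(k)+\frac{w_i^z(k)-\pi_k^z(w_i^z(k))}q,\tag{14}$$

where $c(k)>0$, $\sum_kc(k)=\infty$, and $\sum_kc(k)^2<\infty$.

Take $n=5$, $F=1$, $m=2$, $\mathcal V_r=\{1,2,3,4\}$, and

$$f_i(\mathbf w)=\frac12(\mathbf w-i\mathbf e_1)^TP(\mathbf w-i\mathbf e_1),\qquad P=\begin{bmatrix}2&1\\1&2\end{bmatrix}.\tag{15}$$

The losses are convex, their gradients are continuous and bounded on bounded sets, and $n=4F+1$, as [1, Th. 1] requires. Each $\mathbf w^*_\Omega$ is the average of the points $i\mathbf e_1$, $i\in\Omega$, so $\mathcal H=[2,3]\times\{0\}$. By Theorem 1, SCOT converges to a point of this segment under every attack.

*Proposition 2:* In (15), let agent $5$ always write a first component above those of all regular agents and a second component below those of all regular agents. For all initial states and all step sizes allowed in (14), the regular states of SETA converge to $\mathbf w^\circ=(10/3,-2/3)^T\notin\mathcal H$.

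*Proof:* We have $\nabla f_i(\mathbf w)=P\mathbf w-i\mathbf g$ with $\mathbf g=(2,1)^T$. Fix regular agents $i>j$ and let $\boldsymbol\delta=\mathbf w_i-\mathbf w_j$. The map $s\mapsto s-\pi_k^z(s)$ is nondecreasing and $1$-Lipschitz. Hence, for some $\lambda^z(k)\in[0,1/3]$,

$$\delta^z(k+1)=\lambda^z(k)\delta^z(k)+c(k)\big[(i-j)g^z-(P\boldsymbol\delta(k))^z\big].\tag{16}$$

It follows that $\|\boldsymbol\delta(k+1)\|_\infty\le(1/3+3c(k))\|\boldsymbol\delta(k)\|_\infty+6c(k)$. Since $c(k)\to0$, we get $\boldsymbol\delta(k)\to\mathbf 0$.

For large $k$, the bracket in (16) is thus at least $1/2$. Then $\delta^z(k)\ge0$ implies $\delta^z(k+1)>0$, whereas $\delta^z(k)<0$ implies $\delta^z(k+1)\ge\delta^z(k)+c(k)/2$. As $\sum_kc(k)=\infty$, $\delta^z(k)$ is eventually positive. Therefore, $w_1^z<w_2^z<w_3^z<w_4^z$ for both coordinates and all large $k$.

From then on, the retained agents are $\{2,3,4\}$ for $z=1$ and $\{1,2,3\}$ for $z=2$, and $\mathbf w_i(k)-\mathbf b(k)\to\mathbf 0$ for every regular $i$. Averaging (14) over the retained agents in each coordinate gives

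$$\mathbf b(k+1)=\mathbf b(k)-c(k)\big[P\mathbf b(k)-(6,2)^T+o(1)\big].$$

Since $P\mathbf w^\circ=(6,2)^T$ and $P$ has eigenvalues $1$ and $3$, for large $k$,

$$\|\mathbf b(k+1)-\mathbf w^\circ\|\le(1-c(k))\|\mathbf b(k)-\mathbf w^\circ\|+o(c(k)).$$

Together with $\sum_kc(k)=\infty$, this yields $\mathbf b(k)\to\mathbf w^\circ$. ■

*Remark 4:* The step that fails in [1] follows its equation (46). There, a partial derivative is taken to be positive because the corresponding component of the state exceeds that of the minimizer. This is valid for a scalar convex function with a unique minimizer, but not when the coordinates are coupled.

## VII. Conclusion

We showed that the hypercube guarantee, which SETA can violate in dimension two, is attained by SCOT in every dimension and with any regular majority, for convex losses satisfying Assumption 1. For smooth, strongly convex coalition losses in the range (8), we determined its deterministic first-order cost up to an absolute constant, in evaluations per agent for $n\ge2F+1$ and in rounds for $n\ge3F$.

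Open questions include the cost in low dimension, at moderate accuracy, and for randomized protocols, as well as the extension to sparse communication graphs.

## References

[1] M. Kaheni, M. Lippi, A. Gasparri, and M. Franceschelli, "Selective trimmed average: A resilient federated learning algorithm with deterministic guarantees on the optimality approximation," *IEEE Trans. Cybern.*, 2024, doi: 10.1109/TCYB.2024.3350387.

[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," in *Proc. Adv. Neural Inf. Process. Syst.*, 2017, pp. 118–128.

[3] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," in *Proc. Int. Conf. Mach. Learn.*, 2018, pp. 5650–5659.

[4] L. Su and N. H. Vaidya, "Byzantine-resilient multiagent optimization," *IEEE Trans. Autom. Control*, vol. 66, no. 5, pp. 2227–2233, 2021.

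[5] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Trans. Autom. Control*, vol. 64, no. 3, pp. 1063–1076, 2019.

[6] M. Kaheni, E. Usai, and M. Franceschelli, "Resilient constrained optimization in multi-agent systems with improved guarantee on approximation bounds," *IEEE Control Syst. Lett.*, vol. 6, pp. 2659–2664, 2022.

[7] K. Kuwaranancharoen and S. Sundaram, "On the geometric convergence of Byzantine-resilient distributed optimization algorithms," *SIAM J. Optim.*, vol. 35, no. 1, pp. 210–239, 2025.

[8] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," 2023, *arXiv:2309.13591*.

[9] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," 2025, *arXiv:2503.16337*.

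[10] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," 2026, *arXiv:2602.03329*.

[11] N. Gupta and N. H. Vaidya, "Fault-tolerance in distributed optimization: The case of redundancy," in *Proc. Symp. Princ. Distrib. Comput.*, 2020, pp. 365–374.

[12] S. Liu, N. Gupta, and N. H. Vaidya, "Approximate Byzantine fault-tolerance in distributed optimization," 2021, *arXiv:2101.09337*.

[13] A. F. Siegel, "Robust regression using repeated medians," *Biometrika*, vol. 69, no. 1, pp. 242–244, 1982.

[14] D. Bienstock, F. Chung, M. L. Fredman, A. A. Schäffer, P. W. Shor, and S. Suri, "A note on finding a strict saddlepoint," *Amer. Math. Monthly*, vol. 98, no. 5, pp. 418–419, 1991.

[15] J. Dallant, F. Haagensen, R. Jacob, L. Kozma, and S. Wild, "Finding the saddlepoint faster than sorting," 2023, *arXiv:2310.16801*.

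[16] G. F. Steinke and T. Steinke, "Privately estimating black-box statistics," 2025, *arXiv:2510.00322*.

[17] P. Frankl, "An extremal problem for two families of sets," *Eur. J. Combin.*, vol. 3, pp. 125–127, 1982.

[18] G. Kalai, "Intersection patterns of convex sets," *Israel J. Math.*, vol. 48, pp. 161–174, 1984.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Boston, MA, USA: Kluwer, 2004.

[20] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, vol. 8, nos. 3–4, pp. 231–357, 2015.

[21] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York, NY, USA: Wiley, 1983.
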